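# From Anscombe's Criterion to Fitted Poisson–Tweedie Distributions: The Sharp Range of Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sample of counts that are not all zero, the negative binomial likelihood equations have exactly one solution if the sample variance exceeds the sample mean. Otherwise they have none, and the best fit is a Poisson distribution. This criterion was conjectured by Anscombe and proved by Simonsen and by Levin and Reeds. We determine which Poisson–Tweedie models obey it. For a fixed Tweedie power $\xi\ge1$ and no covariates, the criterion holds for every such sample if and only if $3/2\le\xi\le3$. The endpoints are the Pólya–Aeppli and the Poisson-inverse Gaussian distributions. For every other power, some underdispersed sample has a non-Poisson maximum likelihood fit, and some overdispersed sample has at least two local maxima of the likelihood. The proof rests on an inequality for the conditional variance of the number of clusters in a compound Poisson count.

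## 1 Introduction

Overdispersed counts are commonly modeled by mixed Poisson distributions. When such a model is fitted by maximum likelihood, one needs to know whether the fit collapses to a Poisson distribution, and whether a solution of the likelihood equations is the maximum likelihood estimate (MLE).

For the negative binomial (NB) distribution both answers are classical. Given counts $Y_1,\dots,Y_n$, let $\bar Y_n>0$ be their mean and $S_n^2=n^{-1}\sum_i(Y_i-\bar Y_n)^2$. Anscombe (1950) conjectured that the likelihood equations have a unique solution if $S_n^2>\bar Y_n$, and none otherwise. Proofs were given by Simonsen (1976, 1980) and by Levin and Reeds (1977). Yang, Dousti Mousavi, Yu and Yang (2024) added the Poisson distributions to the NB family as boundary points, used the criterion in a fitting algorithm, and proved that the fit is consistent for Poisson data.

The NB distribution is one member of the Poisson–Tweedie class (Hougaard, Lee and Whitmore, 1997; Jørgensen and Kokonendji, 2016). For $\xi\ge1$, $\mu>0$ and $\delta\ge0$, let $\mathrm{PT}_\xi(\mu,\delta)$ have probability mass function (PMF) $f_{\mu,\delta}$ defined by
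$$
\sum_{y=0}^\infty f_{\mu,\delta}(y)z^y=\exp\left\{\mu\int_0^{z-1}[1-(\xi-1)\delta t]^{-1/(\xi-1)}\,dt\right\},\tag{1}
$$
where the integrand is $e^{\delta t}$ if $\xi=1$. The mean is $\mu$, the variance is $\mu(1+\delta)$, and $\delta=0$ gives Poisson$(\mu)$. The powers $\xi=1,\,3/2,\,2,\,3$ give the Neyman type A, Pólya–Aeppli, NB and Poisson-inverse Gaussian distributions, respectively.

It is known that the MLE of the mean in these models is $\bar Y_n$ (see Puig and Valero, 2006). Puig (2003) gave a necessary and sufficient condition for the MLE to solve the likelihood equations in the related generalized Hermite models. We are not aware of a proof of Anscombe's criterion for any power other than $\xi=2$. The NB proofs use an explicit score, made of terms $1/(\nu+j)$ and one logarithm. For other powers the score contains ratios of polynomials whose zeros are not explicit.

In this paper we settle the question for every fixed $\xi\ge1$, for samples with $\bar Y_n>0$ and no covariates. We show that *(i)* if $3/2\le\xi\le3$, Anscombe's criterion holds and the MLE is unique (Theorem 2.1); and *(ii)* for every other power, both halves of the criterion fail (Theorem 4.1). Section 2 develops the variance inequality behind *(i)* and a convergent algorithm for the MLE. Section 3 treats Poisson samples, and Section 4 treats the remaining powers. We conclude in Section 5. All proofs are in Section S1 of the Supplementary Material.

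## 2 Finding MLE for Poisson–Tweedie Distribution

Throughout, $\xi$ is fixed and $\bar Y_n>0$. The log-likelihood $l(\mu,\delta)=\sum_i\log f_{\mu,\delta}(Y_i)$ is maximized over $(0,\infty)\times[0,\infty)$. A *solution of the likelihood equations* is a stationary point of $l$ in $(0,\infty)^2$.

### 2.1 Likelihood equation

For $\xi>1$, let $\alpha=(\xi-2)/(\xi-1)$, so that $3/2\le\xi\le3$ means $-1\le\alpha\le1/2$. With $(c)_k=c(c+1)\cdots(c+k-1)$, define
$$
A(z)=\frac{1-(1-z)^\alpha}{\alpha}=\sum_{k\ge1}a_kz^k,\qquad a_k=\frac{(1-\alpha)_{k-1}}{k!},\qquad B(z)=zA'(z),
$$
where $A(z)=-\log(1-z)$ if $\alpha=0$. For $\delta>0$, define $q\in(0,1)$ and $\theta>0$ by $q/(1-q)=(\xi-1)\delta$ and $\mu=\theta B(q)$. For $\xi=1$, take instead $A(z)=e^z-1$ and $q=\delta$. Then (1) equals $\exp\{\theta A(qz)-\theta A(q)\}$, and
$$
f_{\mu,\delta}(y)=p_y(\theta)\,q^ye^{-\theta A(q)},\qquad p_y(\theta)=[z^y]e^{\theta A(z)},\tag{2}
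$$
where $[z^y]$ extracts the coefficient of $z^y$.

For fixed $\theta$, (2) is an exponential family in $\log q$, whose mean $\theta B(q)$ increases from $0$ to $\infty$. Its likelihood has one stationary point, the maximum at $\mu=\bar Y_n$. It therefore suffices to study
$$
h(\delta)=l(\bar Y_n,\delta).
$$
The solutions of the likelihood equations are the points $(\bar Y_n,\delta)$ with $\delta>0$ and $h'(\delta)=0$. The MLEs correspond to the maximizers of $h$ on $[0,\infty)$, and each local maximum of $h$ in $(0,\infty)$ gives one of $l$.

**Lemma 2.1.** *Let $\xi\ge1$. Then $h$ is smooth on $[0,\infty)$, $h(\delta)\to-\infty$ as $\delta\to\infty$, and $h'(0)=n(S_n^2-\bar Y_n)/(2\bar Y_n)$. If $S_n^2=\bar Y_n=1$, then as $\delta\to0$,*
$$
\frac{h(\delta)-h(0)}n=\left[\frac{(\xi-3)(T_n-1)}6-\frac14\right]\delta^2+O(\delta^3),\tag{3}
$$
*where $T_n=n^{-1}\sum_iY_i(Y_i-1)(Y_i-2)$.*

Thus $S_n^2-\bar Y_n$ governs the slope at the Poisson boundary for every power. Our main result says that for $3/2\le\xi\le3$ it governs the whole curve.

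**Theorem 2.1.** *Suppose $3/2\le\xi\le3$ and $\bar Y_n>0$.*

1. *If $S_n^2\le\bar Y_n$, then $h'<0$ on $(0,\infty)$. The likelihood equations have no solution, and the unique MLE is $(\bar Y_n,0)$, that is, Poisson$(\bar Y_n)$.*
2. *If $S_n^2>\bar Y_n$, the likelihood equations have exactly one solution $(\bar Y_n,\hat\delta)$, and it is the unique MLE. Moreover, $h'>0$ on $[0,\hat\delta)$ and $h'<0$ on $(\hat\delta,\infty)$.*

### 2.2 Efficient score function

A dot denotes the operator $\theta\,d/d\theta$. Let
$$
m_y=\dot p_y/p_y,\qquad v_y=\dot m_y .
$$
A count $Y$ with PMF (2) is the total size of a Poisson number $K$ of clusters, and $\Pr(K=k\mid Y=y)$ is proportional to $\theta^k[z^y]A(z)^k/k!$. Hence $m_y$ and $v_y$ are the mean and variance of $K$ given $Y=y$. In particular, $m_0=v_0=v_1=0$ and $m_1=1$, while $1<m_y<y$ and $v_y>0$ for $y\ge2$.

Along the curve $\theta B(q)=\bar Y_n$, the parameter $\delta$ decreases from $\infty$ to $0$ as $\theta$ increases, with $\dot\delta<0$. The efficient score is
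$$
g(\theta)=\frac{\dot h}{n}=\frac1n\sum_{i=1}^nm_{Y_i}-\bar Y_n\,x(q),\qquad x(q)=\frac{A(q)}{B(q)}.\tag{4}
$$

In the rest of this section, $-1\le\alpha\le1/2$. We write
$$
u(q)=\frac{A'(q)}{B'(q)}=\frac{1-q}{1-\alpha q}.
$$

**Lemma 2.2.** *The function $x(q)$ decreases strictly from $1$ to $0$ on $(0,1)$. The function $V$ defined by $V(x(q))=x(q)-u(q)$ and $V(1)=0$ is concave on $(0,1]$, and $V'<1$ on $(0,1)$.*

Since $\dot q=-B(q)/B'(q)$ along the curve, differentiating (4) gives
$$
\dot g(\theta)=\frac1n\sum_{i=1}^nv_{Y_i}-\bar Y_nV(x(q)).\tag{5}
$$
Together with Jensen's inequality, the next theorem shows that $\dot g<0$ at every zero of $g$.

**Theorem 2.2.** *If $-1\le\alpha\le1/2$, then $v_y<yV(m_y/y)$ for every $\theta>0$ and every integer $y\ge2$.*

The proof needs three lemmas. Fix $\theta$ and $y\ge2$. For a power series $\Phi(z)=\sum_k\Phi_kz^k$, let
$$
\langle\Phi\rangle=\frac{[z^y]\Phi(z)e^{\theta A(z)}}{p_y}=\sum_k\Phi_k\eta_k,\qquad \eta_k=\frac{p_{y-k}}{p_y},
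$$
where $p_i=0$ for $i<0$. Differentiation in $\theta$ and in $z$ gives
$$
\theta\langle A\rangle=m_y,\qquad \theta\langle B\Phi\rangle=y\langle\Phi\rangle-\langle z\Phi'\rangle.\tag{6}
$$
The identity $(1-z)A'=1-\alpha A$ also gives, for all $y\ge0$,
$$
(y+1)p_{y+1}=(y+\theta-\alpha m_y)\,p_y.\tag{7}
$$

The first lemma says that conditioning on the total makes cluster sizes less variable, once their means are matched.

**Lemma 2.3.** *Suppose $-1\le\alpha\le1/2$, $y\ge2$ and $x(q)=m_y/y$. If $\Phi(z)=\sum_{k\ge1}\varphi_ka_kz^k$, where $(\varphi_k)$ is convex and grows at most polynomially, then*
$$
\langle\Phi\rangle/\langle A\rangle\le\Phi(q)/A(q).
$$

For $\alpha\le0$ we apply Lemma 2.3 to the following series.

**Lemma 2.4.** *Suppose $-1\le\alpha\le0$ and $0<q<1$, and let*
$$
F(z)=x(q)-\frac{A(z)-A(q)}{B(z)-B(q)}=\sum_{k\ge1}F_kz^k .
$$
*There is a random variable $T\in[0,1]$, not almost surely zero, such that $F_k=a_kE(T^k)/B(q)$ for all $k\ge1$.*

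For $\alpha>0$ we combine Lemma 2.3 with an algebraic inequality instead.

**Lemma 2.5.** *Suppose $0<\alpha\le1/2$, $y\ge2$ and $\theta>0$. Let $w=m_y-v_y$, $b=\theta-\alpha m_y$, $r=y+b$, and*
$$
P=\frac{y-\alpha w}{(1-\alpha)r},\qquad b_*=b+\alpha(1-\alpha)P,\qquad 
P_0=\frac{w-2(1-\alpha)P+(1-\alpha)^2P^2-\alpha\dot w/r}{b_*}.
$$
*Then $r,P,b_*>0$, $w>1$, $w>bP$, and*
$$
P_0\,[(1-\alpha)w+\alpha bP]\ge P\,[\alpha w+(1-\alpha)bP].\tag{8}
$$

### 2.3 An algorithm for Poisson–Tweedie distributions

The score (4) can be computed from $p_0=1$ and the recursions
$$
yp_y=\theta\sum_{k=1}^yka_kp_{y-k},\qquad m_yp_y=\theta\sum_{k=1}^ya_kp_{y-k}.
$$

**Algorithm 1** (for $3/2\le\xi\le3$ and $\bar Y_n>0$).

1. If $S_n^2\le\bar Y_n$, report $(\hat\mu,\hat\delta)=(\bar Y_n,0)$ and stop.
2. Starting from $\theta_1=\theta_2=1$, halve $\theta_1$ until $g(\theta_1)>0$, and double $\theta_2$ until $g(\theta_2)<0$.
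3. Find the zero $\hat\theta$ of $g$ in $[\theta_1,\theta_2]$ by bisection.
4. Solve $\hat\theta B(\hat q)=\bar Y_n$, and report $\hat\mu=\bar Y_n$ and $\hat\delta=(1-\alpha)\hat q/(1-\hat q)$.

By Theorem 2.1, Step 2 terminates and the bisection converges to the global MLE. No bound on the parameters has to be imposed.

## 3 Poisson–Tweedie Estimates for Poisson Sample

The following theorem extends the consistency result of Yang et al. (2024), which concerns $\xi=2$.

**Theorem 3.1.** *Suppose $Y_1,Y_2,\dots$ are iid Poisson$(\lambda)$ with $\lambda>0$, and $3/2\le\xi\le3$. Then $(\hat\mu,\hat\delta)\to(\lambda,0)$ almost surely. The event $\{\bar Y_n>0,\ \hat\delta=0\}$ is the same for all $\xi\in[3/2,3]$, and its probability tends to $1/2$.*

## 4 Other Powers for Poisson–Tweedie Distributions

Both endpoints of the range can be seen in one family of samples.

**Example 4.1.** For an integer $N\ge2$, take $N-1$ zeros, $N(N-2)$ ones, and one observation equal to $N$. Then $n=N(N-1)$, $\bar Y_n=S_n^2=1$ and $T_n=N-2$. The coefficient of $\delta^2$ in (3) is
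$$
\frac{(\xi-3)(N-3)}6-\frac14 .
$$
For $N=2$ the sample is $\{0,2\}$, and the coefficient $(3-2\xi)/12$ is positive when $\xi<3/2$. When $\xi>3$, the coefficient is positive for large $N$. In both cases an equidispersed sample has a non-Poisson MLE. $\Box$

Perturbing these samples gives the converse of Theorem 2.1.

**Theorem 4.1.** *Suppose $1\le\xi<3/2$ or $\xi>3$.*

1. *There is a sample with $S_n^2<\bar Y_n$ for which the likelihood equations have at least two solutions and every MLE has $\hat\delta>0$.*
2. *There is a sample with $S_n^2>\bar Y_n$ for which the likelihood has at least two local maxima in $(0,\infty)^2$.*

## 5 Conclusion

Among Poisson–Tweedie models with a fixed power, Anscombe's criterion holds for all samples with positive mean exactly from the Pólya–Aeppli to the Poisson-inverse Gaussian distribution. In this range, comparing two sample moments decides whether the fit is Poisson, and any solution of the likelihood equations is the MLE. Outside it, a local search can end at a point that is not the MLE.

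If $\xi$ is also estimated within $[3/2,3]$, Theorem 2.1 still shows that a Poisson distribution maximizes the likelihood exactly when $S_n^2\le\bar Y_n$. We make no claim about uniqueness of the estimated power, or about regression models.

## References

Anscombe, F. J. (1950). Sampling theory of the negative binomial and logarithmic series distributions. *Biometrika* 37, 358–382.

Bender, E. A. and Canfield, E. R. (1996). Log-concavity and related properties of the cycle index polynomials. *J. Combin. Theory Ser. A* 74, 57–70.

Brändén, P., Krasikov, I. and Shapiro, B. (2016). Elements of Pólya–Schur theory in the finite difference setting. *Proc. Amer. Math. Soc.* 144, 4831–4843.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18, 429–442.

Hougaard, P., Lee, M.-L. T. and Whitmore, G. A. (1997). Analysis of overdispersed count data by mixtures of Poisson variables and Poisson processes. *Biometrics* 53, 1225–1238.

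Jørgensen, B. and Kokonendji, C. C. (2016). Discrete dispersion models and their Tweedie asymptotics. *AStA Adv. Stat. Anal.* 100, 43–78.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.* 5, 79–87.

Puig, P. (2003). Characterizing additively closed discrete models by a property of their maximum likelihood estimators, with an application to generalized Hermite distributions. *J. Amer. Statist. Assoc.* 98, 687–692.

Puig, P. and Valero, J. (2006). Count data distributions: some characterizations with applications. *J. Amer. Statist. Assoc.* 101, 332–340.

Simonsen, W. (1976). On the solution of a maximum-likelihood equation of the negative binomial distribution. *Scand. Actuar. J.*, 220–231. Correction (1980), same journal.

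Steutel, F. W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. *Ann. Probab.* 7, 893–899.

Yang, Y., Dousti Mousavi, N., Yu, Z. and Yang, J. (2024). From Poisson observations to fitted negative binomial distribution. arXiv:2404.07457.

---

# Supplementary Material

## S1 Proofs

We use two published results. Let $\sum_{i\ge0}c_iz^i=\exp(\sum_{k\ge1}X_kz^k/k)$, with all $X_k>0$.

* **(SH)** If $(X_k)$ is nonincreasing and $\sum_kX_k/k<\infty$, then $(c_i)$ is unimodal (Steutel and van Harn, 1979).
* **(BC)** If $1,X_1,X_2,\dots$ is log-concave, then $(c_i)$ is log-concave (Bender and Canfield, 1996).

**Proof of Lemma 2.1:** The coefficients of (1) are positive and smooth in $\delta\ge0$. For $y\ge1$,
$$
f_{\mu,\delta}(y)\le-\log f_{\mu,\delta}(0)\longrightarrow0\quad\text{as }\delta\to\infty,
$$
by dominated convergence in (1) at $z=0$. Hence $h(\delta)\to-\infty$.

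With $t=z-1$, the right side of (1) is
$$
e^{\mu t}\left[1+\frac{\delta\mu t^2}2+\delta^2\left(\frac{\xi\mu t^3}6+\frac{\mu^2t^4}8\right)+O(\delta^3)\right].
$$
We have $[z^y]t^ke^{\mu t}=f_{\mu,0}(y)\,\mu^{-k}C_k(y)$, where
$$
C_k(y)=\sum_{j=0}^k\binom kj(-\mu)^{k-j}\,y(y-1)\cdots(y-j+1)
$$
is the Charlier polynomial. Direct multiplication gives $C_2^2=C_4+4C_3+(4\mu+2)C_2+4\mu C_1+2\mu^2$. Therefore
$$
\log\frac{f_{\mu,\delta}}{f_{\mu,0}}=\frac{\delta C_2}{2\mu}+\frac{\delta^2}{\mu^2}\left[\frac{\xi-3}6C_3-\frac{2\mu+1}4C_2-\frac\mu2C_1-\frac{\mu^2}4\right]+O(\delta^3).
$$
At $\mu=\bar Y_n$, the sample means of $C_1$ and $C_2$ are $0$ and $S_n^2-\bar Y_n$. If $S_n^2=\bar Y_n=1$, the sample mean of $C_3$ is $T_n-1$. $\Box$

**Proof of Lemma 2.2:** Since $dA=u\,dB$, the number $x(q)$ is the average of $u$ over $(0,q)$ with respect to $dB$. The function $u$ decreases strictly from $1$ to $0$, and $B(q)\to\infty$ as $q\to1$. Hence $x>u$, $x$ decreases strictly from $1$ to $0$, and $V$ is continuous at $1$.

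With $t=-\log B(q)$,
$$
\frac{dx}{dt}=x-u,\qquad \frac{du}{dt}=\chi(u):=\frac{u(1-u)(1-\alpha u)}{1-\alpha}.
$$
Thus $V'=1-\chi(u)/(x-u)<1$.

Let $\psi(u)=u-\chi(u)$. Its second derivative $2(1+\alpha-3\alpha u)/(1-\alpha)$ is positive on $(0,1)$, because $-1\le\alpha\le1/2$. Also $d(uB)=\psi(u)\,dB$, so $u(q)$ is the $dB$-average of $\psi(u(\cdot))$ over $(0,q)$. Averaging the tangent inequality for $\psi$ at the point $u=u(q)$ gives $u>\psi(u)+\psi'(u)(x-u)$. Consequently
$$
\frac d{dt}\,\frac{\chi(u)}{x-u}=\frac{\chi(u)\,[u-\psi(u)-\psi'(u)(x-u)]}{(x-u)^2}>0 .
$$
So $V'$ is decreasing in $x$. $\Box$

**Proof of Lemma 2.3:** We adapt the sign-change argument of Karlin and Novikoff (1963). For $k\ge1$ and $j\ge0$, let
$$
d_k=\frac{a_kq^k}{A(q)}-\frac{a_k\eta_k}{\langle A\rangle},\qquad D(j)=\sum_{k\ge1}(k-j)_+d_k .
$$
Then $\sum_kd_k=0$, and (6) gives $\sum_kkd_k=1/x(q)-y/m_y=0$. It follows that $D(0)=D(1)=0$ and
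$$
\sum_k\varphi_kd_k=\sum_{j\ge2}(\varphi_{j+1}-2\varphi_j+\varphi_{j-1})D(j).
$$
It suffices to prove $D\ge0$.

Put $f_i=p_iq^i$, which is zero for $i<0$. For some constants $L,L'>0$, we have $d_k=L'a_kq^k(L-f_{y-k})$. Since $d_k>0$ for $k>y$ and $\sum_kd_k=0$, some $f_i$ with $i\le y-1$ exceeds $L$. Let $i_0\ge-1$ be the largest $i\le y-2$ with $f_i\le L<f_{i+1}$, and put $k_0=y-i_0$.

By the choice of $i_0$, the list $d_1,\dots,d_{k_0-1}$ consists of nonnegative terms (possibly none) followed by negative terms. As $D(j+1)-2D(j)+D(j-1)=d_j$ and $D(0)=D(1)=0$, the function $D$ is first nondecreasing and then nonincreasing on $\{0,\dots,k_0\}$. It remains to prove $D(j)\ge0$ for $j\ge k_0$.

*Case (i): $\alpha\ge0$.* The sequence $ka_k=(1-\alpha)_{k-1}/(k-1)!$ is nonincreasing. By (SH) with $X_k=\theta ka_kq^k$, the sequence $(f_i)$ is unimodal. Since $f_{i_0}<f_{i_0+1}$, we get $f_i\le f_{i_0}\le L$ for all $i\le i_0$. So $d_k\ge0$ for $k\ge k_0$, as required.

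*Case (ii): $-1\le\alpha<0$.* Now $ka_k=\sum_{i<k}(-\alpha)_i/i!$ is a partial sum of a positive nonincreasing sequence. With $X_k=1+\theta ka_k$, the sequence $1,X_1,X_2,\dots$ is therefore concave, hence log-concave. By (BC), the coefficients $c_i=p_0+\dots+p_i$ of $e^{\theta A(z)}/(1-z)$ are log-concave. So is
$$
\bar f_i=(1-q)q^ic_i=(1-q)f_i+q\bar f_{i-1},
$$
where $c_i=\bar f_i=0$ for $i<0$.

We claim that $\bar f_i\le L$ for $i\le i_0$. This is clear if $i_0=-1$, so let $i_0\ge0$. The ratio $f_i/\bar f_i=(1-c_{i-1}/c_i)/(1-q)$ is nonincreasing in $i\ge0$. Hence $f_{i_0+1}>f_{i_0}$ implies $\bar f_{i_0+1}>\bar f_{i_0}$. By log-concavity, $\bar f_i$ is nondecreasing up to $i_0$. The recursion for $\bar f_i$ then gives $\bar f_{i_0}\le f_{i_0}\le L$, which proves the claim.

For $j\ge k_0$, the sequence $\beta_k=(k-j)_+a_k=(1-j/k)_+\,ka_k$ is nondecreasing. Summation by parts yields
$$
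D(j)=L'\sum_{k>j}(\beta_k-\beta_{k-1})\,\frac{q^k}{1-q}\,(L-\bar f_{y-k})\ge0 .\qquad\Box
$$

**Proof of Lemma 2.4:** First let $\gamma=-\alpha\in(0,1)$. Write $B_0=B(q)$, $s=1/(1-z)$ and $s_0=1/(1-q)$. Then $1+\gamma A(z)=s^\gamma$ and $B(z)=(s-1)s^\gamma$. Substitution gives $1+\gamma B_0F(z)=s_0^\gamma/J(s)$, where
$$
J(s)=\frac{s-1-B_0s^{-\gamma}}{s-s_0}=1+B_0\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{t^{-\gamma}\,dt}{(s+t)(s_0+t)} .
$$
The integral shows that $J$ is analytic on $\mathbb C\setminus(-\infty,0]$ and takes no value in $(-\infty,0]$. The principal logarithm $\log J(s)$ is $O(1/|s|)$ at infinity and $O(|\log|s||)$ at zero.

On the upper side of the cut,
$$
J(-t+i0)=\frac{1+t+B_0t^{-\gamma}e^{-i\pi\gamma}}{t+s_0}.
$$
Write its argument as $-\pi\gamma\,G(t)$. Since $B_0t^{-\gamma}/(1+t)$ decreases from $\infty$ to $0$, the function $G$ decreases from $1$ to $0$. Thus $G(t)=\Pr(W>t)$ for a positive random variable $W$. Cauchy's formula on a keyhole contour gives
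$$
\log J(s)=\gamma\int_0^\infty\frac{G(t)}{s+t}\,dt=\gamma E\log(1+W/s).
$$
With $U=W/(1+W)$ and $F(0)=0$, we obtain
$$
1+\gamma B_0F(z)=\exp\{-\gamma E\log(1-Uz)\}.
$$

The right side equals $E(1-Tz)^{-\gamma}$ for some random variable $T\in[0,1]$. This is the Markov–Krein identity (Cifarelli and Regazzini, 1990). If $U$ takes finitely many values $t_i$ with probabilities $\pi_i$, it is Dirichlet's integral, with $T=\sum_it_iZ_i$ and $(Z_i)\sim\mathrm{Dirichlet}(\gamma\pi_i)$. The general case follows by taking weak limits on $[0,1]$. Hence $B_0F(z)=E\,A(Tz)$, which is the stated formula.

Each $F_k$ is continuous in $\alpha$, so another weak limit covers $\alpha=-1$ and $\alpha=0$. Finally, $E(T)=B_0F_1=1-x(q)>0$. $\Box$

**Proof of Lemma 2.5:** In Steps 1 and 2 we allow any $y\ge1$. By (7), $r>0$.

*Step 1: a polynomial with real zeros.* Let
$$
Q(s)=[z^y](1-z)^se^{\theta A(z)}.
$$
This is a polynomial of degree $y$ in $s$, and it is positive for $s\le0$. We show that its zeros $\sigma_1<\dots<\sigma_y$ are real, with gaps at least $\alpha$. The argument is a standard one for difference operators (see Brändén, Krasikov and Shapiro, 2016).

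Let $\mathsf S$ be the shift $s\mapsto s+\alpha$ acting on polynomials of degree at most $y$, and let $Q_0(s)=(-1)^y\binom sy$. Expanding $e^{\theta A}$ in powers of $(1-z)^\alpha$ gives
$$
Q=e^{\theta/\alpha}e^{-\theta\mathsf S/\alpha}Q_0=e^{\theta/\alpha}\lim_{N\to\infty}\Big(1-\frac{\theta}{\alpha N}\mathsf S\Big)^NQ_0 .
$$
The zeros of $Q_0$ have gaps $1>\alpha$. Suppose $\tilde Q$ has degree $y$ and real zeros $t_1<\dots<t_y$ with gaps greater than $\alpha$. Then
$$
\frac{\tilde Q(s+\alpha)}{\tilde Q(s)}=1+\sum_j\frac{\alpha}{s-t_j}\prod_{i\ne j}\Big(1+\frac\alpha{t_j-t_i}\Big),\tag{S.1}
$$
and all the residues are positive. This ratio tends to $+\infty$ as $s\downarrow t_j$, vanishes at $t_{j+1}-\alpha$, and tends to $1$ at infinity. For $0<c<1$, the polynomial $(1-c\mathsf S)\tilde Q$ therefore has a zero in each interval $(t_j,t_{j+1}-\alpha)$ and one in $(t_y,\infty)$. Its zeros again have gaps greater than $\alpha$. Iterating and passing to the limit proves the assertion about $Q$. In particular, $\sigma_1>0$, and $\sigma_j>\alpha$ for $j\ge2$.

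*Step 2: divided differences.* Define $b(s)=\theta Q(s+\alpha)/Q(s)$. By (S.1) applied to $Q$,
$$
M(s):=\frac{\dot Q(s)}{Q(s)}=\frac{\theta-b(s)}\alpha=\sum_j\frac{\omega_j}{\sigma_j-s},\qquad\omega_j\ge0 .
$$
Here $M(0)=m_y>0$ and $b(0)=b$. The divided differences of $M$ are
$$
M[s,t]=\frac{M(t)-M(s)}{t-s}=\sum_j\frac{\omega_j}{(\sigma_j-s)(\sigma_j-t)},
$$
and they are positive for $s,t\le0$. We have both $\dot b(s)=b(s)[1+M(s+\alpha)-M(s)]$ and $\dot b(s)=\theta-\alpha\dot M(s)$. Hence
$$
M(s)-\dot M(s)=b(s)\,M[s,s+\alpha]\qquad\text{if }Q(s)Q(s+\alpha)\ne0.\tag{S.2}
$$

Let $s_1=\alpha-1$, $s_2=2\alpha-1$, $s_3=0$ and $s_4=\alpha$. Then $s_1<s_2\le s_3<s_4$, because $\alpha\le1/2$. Since $\theta Q(s_1)=(y+1)p_{y+1}=rp_y$ and $\dot r=b+\alpha w$,
$$
M(s_1)=m_{y+1}-1=m_y-1+\frac{\dot r}r=m_y-(1-\alpha)P.
$$
Thus $P=M[s_1,s_3]>0$ and $b_*=b(s_1)>0$.

Write $\zeta=(1-\alpha)P=(y-\alpha w)/r$. Then $\dot\zeta=-\alpha\dot w/r-\zeta(1-\zeta)$, and (S.2) at $s_1$ reads
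$$
m_{y+1}-v_{y+1}-1=w-2\zeta+\zeta^2-\alpha\dot w/r=b_*M[s_1,s_2].
$$
This shows that $P_0=M[s_1,s_2]$. It also shows that $m_{y+1}-v_{y+1}>1$ for every $y\ge1$, so $w>1$ whenever $y\ge2$.

From now on let $y\ge2$. If $b\ne0$, then (S.2) at $s_3$ gives $P_1:=M[s_3,s_4]=w/b$. If $b>0$, then $Q(0)$ and $Q(\alpha)$ are both positive, which forces $\sigma_1>\alpha$. Termwise comparison then gives $P_1>P$, that is, $w>bP$. If $b\le0$, the inequality $w>bP$ is immediate.

*Step 3: a determinant.* Suppose $b\ne0$, and let $\nu_j=\omega_j/\prod_{i=1}^4(\sigma_j-s_i)$. By the Cauchy–Binet formula,
$$
\Delta:=P_0P_1-P\,M[s_2,s_4]=(1-2\alpha)\sum_{i<j}\nu_i\nu_j(\sigma_i-\sigma_j)^2 .
$$
If $b>0$, every $\nu_j$ is nonnegative, so $\Delta\ge0$. If $b<0$, we still have $\nu_j\ge0$ for $j\ge2$, and
$$
(\sigma_1-s_1)(\sigma_1-s_2)\sum_j\nu_j\le\sum_j\nu_j(\sigma_j-s_1)(\sigma_j-s_2)=P_1<0 .
$$
In this case $\sum_j\nu_j<0$, and therefore
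$$
\sum_{i<j}\nu_i\nu_j(\sigma_i-\sigma_j)^2=\Big(\sum_j\nu_j\Big)\Big(\sum_{j\ge2}\nu_j(\sigma_j-\sigma_1)^2\Big)-\Big(\sum_j\nu_j(\sigma_j-\sigma_1)\Big)^2\le0 .
$$
In both cases $(1-\alpha)b\Delta\ge0$. Substituting $bP_1=w$ and $(1-\alpha)M[s_2,s_4]=(1-\alpha)P+\alpha(P_1-P_0)$ gives (8).

Finally, $bp_y$ is a nonzero polynomial in $\theta$. So $b=0$ for only finitely many $\theta$, and (8) extends to these values by continuity. $\Box$

**Proof of Theorem 2.2:** Write $m=m_y$ and $v=v_y$.

*Case (i): $-1\le\alpha\le0$.* By (7),
$$
m_{i+1}-m_i=\frac{\theta-\alpha v_i}{i+\theta-\alpha m_i}>0\qquad\text{for all }i\ge0 .
$$
Fix $q$, and let $F$ be as in Lemma 2.4. Then $A-x(q)B=(B(q)-B)F$. By (6), for every $\theta>0$,
$$
m-yx(q)=\sum_{k=1}^y(k-c)F_k\eta_k,\qquad c=y-\theta B(q).\tag{S.3}
$$
Differentiating with $q$ fixed gives
$$
v=\theta B(q)\langle F\rangle+\sum_{k=1}^y(k-c)F_k\eta_k\,(m_{y-k}-m).\tag{S.4}
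$$

Now, for the given $\theta$, choose $q$ with $x(q)=m/y$. By (S.3), $c$ is the mean of $k$ under the positive weights $F_k\eta_k$, $1\le k\le y$. The sum in (S.4) is thus a positive multiple of the covariance of $k$ with a strictly decreasing function of $k$. It is negative, since $y\ge2$.

The sequence $F_k/a_k=E(T^k)/B(q)$ is bounded and convex. In particular, the series $F$ converges in the unit disc, and $F(q)=x(q)-u(q)$. Lemma 2.3 now gives
$$
v<\theta B(q)\langle F\rangle\le\frac{mB(q)F(q)}{A(q)}=yF(q)=yV(m/y).
$$

*Case (ii): $0<\alpha\le1/2$.* Let $R(\theta)=yV(m/y)-v$. We show that $R>0$ for large $\theta$, and then that $R$ cannot have a largest zero.

*Step 1: large $\theta$.* As a convergent expansion in $1/\theta$,
$$
\log\frac{y!\,p_y}{\theta^y}=y(y-1)\left[\frac{a_2}\theta+\frac{(y-2)a_3-(2y-3)a_2^2}{\theta^2}\right]+O(\theta^{-3}).
$$
Put $t=1-m/y$ and $\varrho=a_3/a_2^2=2(2-\alpha)/[3(1-\alpha)]>1$. Differentiating twice gives
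$$
\frac vy=t+2\Big(\varrho-2-\frac{\varrho-1}{y-1}\Big)t^2+O(t^3).
$$
On the other hand,
$$
1-x(q)=a_2q+2(a_3-a_2^2)q^2+O(q^3),\qquad 1-u(q)=2a_2q+(6a_3-8a_2^2)q^2+O(q^3),
$$
so $V(1-t)=t+2(\varrho-2)t^2+O(t^3)$. Hence $R=2y(\varrho-1)t^2/(y-1)+O(t^3)$, which is positive for large $\theta$.

*Step 2: the largest zero.* Suppose that $R$ has a zero, and let $\theta$ be the largest one. Then $\dot R\ge0$. Choose $q$ with $x(q)=m/y$, write $u=u(q)$, and use the notation of Lemma 2.5. We have $R=w-[m-yV(m/y)]$ and $\dot R=\dot w-(1-V')v$. By Lemma 2.2,
$$
w=yu,\qquad\dot w>0 .
$$
Define
$$
\varepsilon=y-qr,\qquad\tau=\frac{\varepsilon P}w,\qquad\kappa=\frac q{1-\alpha q},\qquad\varepsilon_0=\frac{1-q/2}{1-\alpha q}=1-\frac{(1-2\alpha)\kappa}2\le1 .
$$
From $w=yu$ we get $P=y/[(1-\alpha q)r]$ and $w=(1-q)rP$. Therefore
$$
bP=w-\varepsilon P=w(1-\tau),\qquad P=\kappa+u\tau,\qquad u=1-(1-\alpha)\kappa .\tag{S.5}
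$$
Since $w>bP$, both $\varepsilon$ and $\tau$ are positive.

*Step 3: $\varepsilon\le\varepsilon_0$.* Let $C=B-\alpha A=A'-1$. Then $AC=[(1-z)^{\alpha-1}-(1-z)^{2\alpha-1}]/\alpha-A$, so
$$
\frac{[z^k]AC}{a_k}=\frac1\alpha\left[k-2\alpha-\frac{(1-2\alpha)_k}{(1-\alpha)_{k-1}}\right].
$$
The last fraction has increments $(1-\alpha)(1-2\alpha)_k/(1-\alpha)_k$, which are nonincreasing in $k$. The displayed sequence is thus convex, and Lemma 2.3 gives $\theta^2\langle AC\rangle\le m\theta C(q)$.

By (6), $\theta^2\langle AB\rangle=y(m-1)$. Also $\theta^2\langle A^2\rangle=\theta^2p_y''/p_y=m^2-w$. The inequality becomes
$$
m\,[y-\alpha m-\theta C(q)]\le y-\alpha w=\frac{y(1-\alpha)}{1-\alpha q}.
$$
Since $y-\alpha m=yC(q)/B(q)$, we have $\varepsilon=[y-\theta B(q)]/A'(q)$, and the bracket equals $\varepsilon C(q)/q$. Write $1-q=e^{-2\ell}$. Then
$$
(1-\alpha q)\,\varepsilon\le\frac{(1-\alpha)q^2A'(q)}{A(q)C(q)}=\frac q2\,\alpha(1-\alpha)\big[\coth(\alpha\ell)+\coth((1-\alpha)\ell)\big].
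$$
As $s\coth s$ is increasing on $(0,\infty)$, the right side is at most $(q/2)\coth\ell=1-q/2$. Thus $\varepsilon\le\varepsilon_0$.

*Step 4: contradiction.* Since $\varepsilon\le1<w$, we have $\tau<P$. Then (S.5) gives $P<\kappa+uP$, that is, $P<1/(1-\alpha)\le2$. So $0<\tau<2$ and $1-\alpha\tau>0$.

Multiply (8) by $b_*/w$, and use (S.5) and $\dot w>0$. This gives
$$
(1-\alpha\tau)\big[w-2(1-\alpha)P+(1-\alpha)^2P^2\big]>\big[1-(1-\alpha)\tau\big]\big[w-\varepsilon P+\alpha(1-\alpha)P^2\big].
$$
Subtract the right side, replace $\tau w$ by $\varepsilon P$, and divide by $(1-\alpha)P$. We obtain
$$
(2-\tau)\varepsilon-2+2\alpha\tau+(1-2\alpha)P>0 .
$$
By (S.5), the left side equals
$$
(2-\tau)(\varepsilon-\varepsilon_0)-\tfrac12(1-2\alpha)^2\kappa\tau,
$$
which is nonpositive by Step 3. This contradiction shows that $R$ has no zero. Hence $R>0$ for all $\theta>0$. $\Box$

**Proof of Theorem 2.1:** The functions $h/n$ and $g$ depend only on the empirical distribution of the sample. Our arguments apply to any finitely supported distribution on $\{0,1,2,\dots\}$ with positive mean in its place.

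Suppose $g(\theta)=0$. By (4),
$$
x(q)=\sum_{i:\,Y_i>0}\frac{Y_i}{n\bar Y_n}\cdot\frac{m_{Y_i}}{Y_i}.
$$
As $x(q)<1$, some $Y_i$ is at least $2$. Theorem 2.2, the equality $v_1=V(1)=0$ and the concavity of $V$ give
$$
\frac1n\sum_iv_{Y_i}<\frac1n\sum_{i:\,Y_i>0}Y_i\,V(m_{Y_i}/Y_i)\le\bar Y_nV(x(q)).
$$
By (5), $\dot g<0$. Thus $h''<0$ at every zero of $h'$ in $(0,\infty)$. It follows that $h'$ has at most one such zero, and changes there from positive to negative.

If $S_n^2>\bar Y_n$, Lemma 2.1 gives $h'(0)>0$ and $h(\delta)\to-\infty$. So the zero exists, and part 2 follows. If $S_n^2<\bar Y_n$, then $h'(0)<0$, and so $h'<0$ on $(0,\infty)$.

Finally, let $S_n^2=\bar Y_n$. The distribution on $\{\lfloor\bar Y_n\rfloor,\lfloor\bar Y_n\rfloor+1\}$ with mean $\bar Y_n$ has variance less than $\bar Y_n$. Mix it into the empirical distribution with a weight tending to zero. Each mixture is strictly underdispersed, so in the limit $h'\le0$ on $(0,\infty)$. At a zero of $h'$ we would have $h''<0$, and hence $h'>0$ just to its left. So there is no zero, and part 1 follows. $\Box$

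**Proof of Theorem 3.1:** Almost surely $\hat\mu=\bar Y_n\to\lambda$. Fix $\theta>0$. Let $\delta_n(\theta)$ and $\delta(\theta)$ be the values of $\delta$ determined by $\theta$ and by the means $\bar Y_n$ and $\lambda$, respectively. Since
$$
\theta^y/y!\le p_y(\theta)\le2^ye^{\theta A(1/2)},
$$
the variable $\log p_{Y_1}(\theta)$ is integrable. By (2) and the strong law of large numbers, almost surely
$$
\frac{h(\delta_n(\theta))-h(0)}n\longrightarrow E\log\frac{f_{\lambda,\delta(\theta)}(Y_1)}{f_{\lambda,0}(Y_1)}<0 .
$$
By Theorem 2.1, $h\ge h(0)$ on $[0,\hat\delta]$. Hence $\limsup_n\hat\delta\le\delta(\theta)$ almost surely. Letting $\theta\to\infty$ through the integers gives $\hat\delta\to0$.

Theorem 2.1 also identifies the event in the statement with $\{\bar Y_n>0,\ S_n^2\le\bar Y_n\}$. Its probability tends to $1/2$, because $\sqrt n\,(S_n^2-\bar Y_n)$ converges in distribution to $N(0,2\lambda^2)$. $\Box$

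**Proof of Theorem 4.1:** By Example 4.1, there is a sample with mean and variance $1$, and a $\delta_*>0$, such that $h(\delta_*)>h(0)$. Repeat this sample many times and add one observation equal to $1$. The new sample has $S_n^2<\bar Y_n=1$, and with enough repetitions it still satisfies $h(\delta_*)>h(0)$. By Lemma 2.1, $h'(0)<0$ and $h(\delta)\to-\infty$. So $h$ has a local minimum below $h(0)$ in $(0,\delta_*)$, and a global maximum above $h(0)$. This proves part 1.

For the sample of part 1, $h'$ is negative at some point and positive at a later one. Hence there are $\theta_1>\theta_2$ with $g(\theta_1)>0>g(\theta_2)$. Give its empirical distribution weight $1-N^{-3}$, and put weight $N^{-3}$ on the value $N^2$. The weights are rational, so the mixture is again the empirical distribution of a sample.

As $N\to\infty$, the mean of this sample tends to $1$ and its variance tends to infinity. Since $0\le m_y\le y$, its score (4) converges to the previous one at $\theta_1$ and $\theta_2$. For large $N$ we therefore have $S_n^2>\bar Y_n$ and
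$$
h'(0)>0,\qquad h'(\delta_1)<0,\qquad h'(\delta_2)>0
$$
for some $0<\delta_1<\delta_2$. As $h(\delta)\to-\infty$, the function $h$ has a local maximum in $(0,\delta_1)$ and another in $(\delta_2,\infty)$. This proves part 2. $\Box$
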